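# The Price of Fixing Net Topologies in Global Routing

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Global routers often split each net into two-pin connections by looking only at its pins. We bound the cost of this step when the connections are then routed optimally and each is charged separately. On a uniform $n\times n$ grid with nets of at most $k$ pins, every such rule can lose a factor $\Omega(k)$ in fractional congestion if $k\le\log n/\log\log n$, and $\Omega(\log n)$ if $k\ge\log^2 n$, even if its Steiner points may move. Both bounds are tight. With $s\le k^k$ candidate topologies per net, the best factor on sufficiently large grids is $\Theta(k/s^{1/k})$, and a rule that ignores geometry attains it. In contrast, minimum spanning trees lose only a constant factor in a quadratic model of critical area without capacity constraints.

**Categories and Subject Descriptors:** B.7.2 [**Integrated Circuits**]: Design Aids; F.2.2 [**Analysis of Algorithms**]: Routing and Layout

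**General Terms:** Algorithms, Theory

**Keywords:** Net decomposition, Steiner tree packing, lower bounds, yield optimization

## 1. INTRODUCTION

Müller [11] optimizes yield in global routing with an approximation scheme that repeatedly asks for a Steiner tree of nearly minimum cost under the current edge prices. Section 3.3 of [11] offers two ways to obtain the tree. One is an exact algorithm. The other computes a geometrically shortest tree and then runs path searches between its pins and Steiner points. The approximation guarantee covers the first method but need not cover the second, whose topology does not depend on prices. The later resource sharing algorithms of Müller, Radke and Vygen [12] and Blankenburg [3] also require an oracle that is good for the prices it receives.

Decomposition into two-pin connections is common (see [1, 7]), and routers such as those of Pan and Chu [13] and Roy and Markov [14] adjust topologies heuristically. For $k$-pin nets, any spanning tree loses at most a factor $k-1$. On the $n\times n$ grid, the access trees of Maggs et al. [10] lose $O(\log n)$ in congestion, although they fix the paths as well. This is optimal if paths are fixed (Bartal and Leonardi [2], Maggs et al. [10]). Those lower bounds use two-pin nets, however, for which decomposition loses nothing. Universal Steiner trees (Jia et al. [8]) treat the reverse situation of a known metric and unknown pins. We know of no earlier lower bound for arbitrary decomposition rules on uniform grids.

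One might hope that pin positions suffice to choose a good topology if all capacities are equal and there are no blockages. We show that they do not. For small nets, no rule beats an arbitrary spanning tree by more than a constant factor in the worst case. For large nets, no rule beats fixing all paths in advance by more than a constant factor. Even $2^k$ candidate topologies per net leave a loss of $\Omega(k)$ on large grids. This contrasts with the strong effect of a few candidate *paths* found by Zuzic, Haeupler and Roeyskoe [16].

These statements assume that overlapping connections of a net are charged separately. Some such assumption is necessary, since otherwise all connections could run along an optimum tree. We also prove a lower bound with free overlaps, for short topologies and bounded detours.

Section 2 defines the model. Section 3 gives three lower bound constructions, and section 4 the corresponding upper bounds. Section 5 turns to critical area, where minimum spanning trees are good and fixed geometric Steiner points are not. Section 6 collects the results.

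## 2. THE NET DECOMPOSITION PROBLEM

Let $n,k\ge2$, and let $G$ be the grid graph on $\{0,\dots,n-1\}^2$, with equal capacities on all edges. We write $|xy|$ for rectilinear distance and $\log$ for the binary logarithm. An instance is a finite family of nets. Each net is a set $P$ of between 2 and $k$ vertices, its pins, and has a demand $d_P>0$.

A fractional routing distributes $d_P$ over connected subgraphs containing $P$. It induces a load vector $\ell\in\mathbb R_+^{E(G)}$. For $1\le p\le\infty$, let $\mathrm{OPT}_p$ be the minimum of $\|\ell\|_p$. Thus $p=1$ is netlength and $p=\infty$ is congestion. Throughout,
$$L:=\min\{p,\log n\}.$$

A *topology* for $P$ is a tree whose nodes are the pins and possibly some Steiner nodes. Its edges are called *connections*. Each Steiner node is either *free* or *tied* to a vertex of $G$. An *embedding* places the free nodes and chooses a path for every connection. Loads of different connections add up.

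An *$s$-rule* $R$ assigns to $n$ and $P$ a probability distribution on lists of at most $s$ topologies. The demand $d_P$ is split among the lists according to this distribution. A router that knows the whole instance then distributes each part over embeddings of topologies from its list. Let $\mathrm{OPT}^R_p$ be the smallest norm it can achieve. The *price* of $R$ is
$$\alpha_p(R,n,k):=\sup\ \mathrm{OPT}^R_p/\mathrm{OPT}_p ,$$
where the supremum is over all instances. It is at least 1 and nondecreasing in $k$.

If lists are sampled instead, the expected optimum is at least $\mathrm{OPT}_p^R$ by convexity. So our lower bounds hold for randomized rules in the usual sense, too.

## 3. LOWER BOUNDS

### 3.1 Potentials

For $\varphi:V(G)\to\mathbb R$ let $\|\nabla\varphi\|:=\sum_{xy\in E(G)}|\varphi(x)-\varphi(y)|$. For a topology $T$, let $\operatorname{var}_T(\varphi)$ be the minimum of $\sum_{ab\in E(T)}|\psi(a)-\psi(b)|$ over all real functions $\psi$ on the nodes that agree with $\varphi$ on the pins. It depends only on the values at the pins. Set
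$$\Phi:=\sum_P d_P\ \mathbb E\min_{T}\operatorname{var}_T(\varphi),$$
where $T$ ranges over the random list of $P$.

**LEMMA 1.** *We have $\mathrm{OPT}^R_\infty\ge\Phi/\|\nabla\varphi\|$. If $\varphi$ takes values in $\{0,1\}$, then $\mathrm{OPT}^R_p\ge\Phi/\|\nabla\varphi\|^{1-1/p}$. Moreover, every topology $T$ has a cyclic order $x_1,\dots,x_{|P|}$ of its pins such that, for all $\varphi$,*
$$\operatorname{var}_T(\varphi)\ge\tfrac12\sum_i|\varphi(x_i)-\varphi(x_{i+1})|.\tag{1}$$

PROOF. The triangle inequality along each path gives $\sum_{xy}\ell(xy)|\varphi(x)-\varphi(y)|\ge\Phi$. Hölder's inequality yields the first two claims. For (1), order the pins by their first visits in a tour that traverses every connection twice. □

### 3.2 Small nets

We build a cut that passes just above or just below each pin of a horizontal net, so that the rule cannot know which pins lie on the same side. We then repeat this at many scales along the same cut.

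Fix integers $J\ge1$ and $b\ge5$, and a distribution $\pi$ on $\{0,1\}^k$. A *box* of level $j$ has $W_j$ columns and $H_j$ rows. A box of level 0 has one column and two rows, with $\varphi=0$ at the bottom and $\varphi=1$ at the top.

A box of level $j\ge1$ consists of $k$ *cells* side by side, each with $r_j:=bW_{j-1}$ columns. From bottom to top, its rows form

- a lower *bus* of $r_j$ rows,
- a lower *slot* of $H_{j-1}$ rows,
- the *pin row*,
- an upper slot of $H_{j-1}$ rows,
- an upper bus of $r_j$ rows.

Draw $c$ from $\pi$. In cell $i$, fill one slot with $b$ independent boxes of level $j-1$: the lower slot if $c_i=1$, and the upper slot otherwise. Set $\varphi=0$ below the filled slot and $\varphi=1$ above it. Then $\varphi=c_i$ on the pin row of cell $i$. The box has $r_j$ nets of demand 1, where net $t$ consists of the $t$-th vertex of the pin row in each cell.

We have $W_j=(bk)^j$. By induction, $H_j\le2W_j$ and
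$$2H_{j-1}+1\le5W_{j-1}=5r_j/b.\tag{2}$$

Let $W:=W_J$ and $n\ge2W$. Place $\lfloor n/W\rfloor$ independent boxes of level $J$ side by side, starting in the lower left corner. Set $\varphi=1$ above them, and copy the values of the last covered column to the remaining columns.

**LEMMA 2.** *Let $R$ be a 1-rule. Suppose that $\mathbb E_{c\sim\pi}\operatorname{var}_T(c)\ge\gamma$ for each $k$-pin topology $T$ that it uses. Then*
$$\alpha_p(R,n,k)\ge\frac{\gamma\,(1-W/n)}{(1+k/J)(1+5J/b)(4W)^{1/p}}.$$

PROOF. Route net $t$ of a box using the $t$-th row of both buses. Join each pin vertically to one of these rows through the empty slot of its cell. These edges avoid all smaller boxes, and no two nets share one.

Finally, link the two rows in a uniformly random column of the box. Links add at most $1/k$ per level to any edge. At most $4nW$ edges carry load, so
$$\mathrm{OPT}_p\le(1+J/k)(4nW)^{1/p}.$$

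In each column, $\varphi$ changes once. Consider two adjacent columns in which it changes at different heights, and let $j$ be the highest level at which they belong to different cells. Their boxes of level $j$ occupy the same rows, so the heights differ by at most $2H_{j-1}+1$. There are at most $n/r_j$ such pairs for each $j$. By (2), $\|\nabla\varphi\|\le n(1+5J/b)$.

Each level has at least $(n-W)/k$ nets. The position of a box, and hence its pin sets, is independent of its own vector $c$. Thus $\mathbb E\,\Phi\ge(n-W)J\gamma/k$. Apply Lemma 1 to an outcome that reaches this value. □

**THEOREM 3.** *Let $R$ be a 1-rule.*

*(a) If $6k\log k\le L$, then $\alpha_p(R,n,k)\ge3k/128$. Hence $\alpha_p(R,n,k)=\Omega(\min\{k,L/\log(2L)\})$ for all $k$.*

*(b) If $R$ uses no Steiner nodes, then $\liminf_{n\to\infty}\alpha_\infty(R,n,k)\ge2\lfloor k^2/4\rfloor/k$.*

PROOF. (a) Let $\pi$ be uniform, so that (1) gives $\gamma=k/4$. Take $J=k$ and $b=5k$. Then $\log(4W)\le6k\log k\le L$, so $n\ge4W$ and $(4W)^{1/p}\le2$. Lemma 2 gives the first claim, and monotonicity in $k$ gives the second.

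(b) Let $\pi$ be uniform on the vectors with $\lfloor k/2\rfloor$ ones. Each of the $k-1$ connections has different values at its ends with probability $2\lfloor k^2/4\rfloor/(k(k-1))$. Take $b=J^2$ in Lemma 2, and let first $n$ and then $J$ tend to infinity. □

For short topologies and bounded detours, the loss persists when overlaps are free.

**COROLLARY 4.** *Let $\beta\ge1$ be an integer and $6k\log k\le L$. Consider a 1-rule whose Steiner nodes are tied and whose topologies are at most $\beta$ times as long as a shortest rectilinear Steiner tree. Require each connection $ab$ to use a path of length at most $\beta|ab|$, but charge a net only once for each edge in the union of its paths. The price is still $\Omega(k/\beta^2)$.*

PROOF. Use the instance from Theorem 3(a). The pins of a net are collinear with some spacing $r$, so the tour of its topology has length at most $2\beta kr$. At least $k/2$ pairs $(x_i,x_{i+1})$ therefore have tour distance at most $4\beta r$. Each of them is joined in the union by a walk of length at most $4\beta^2r$.

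Among these pairs, choose at least $k/(18\beta^2)$ whose first pins have cell numbers in one residue class modulo $8\beta^2+1$. Their walks are disjoint, and the choice does not depend on $c$. Each chosen pair is separated by the cut with probability $1/2$. So the proof of Lemma 2 applies with $\gamma=k/(36\beta^2)$, counting cut edges in the union. □

### 3.3 Large nets

Consecutive scales in section 3.2 differ by a factor polynomial in $k$, which costs the factor $\log(2L)$. To use all scales, we need a pin set that can be connected with little wire close to the cut. A four-corner Cantor set has this property.

For $h\ge1$ let $m:=2^{h-1}$ and $D:=8^{h+1}=64m^3$, and define
$$A:=\Big\{\sum_{i=1}^h a_i8^i: a_i\in\{0,1\}\Big\},\quad K:=A\times A,\quad \Gamma:=\{a+4:a\in A,\ a_1=0\}.$$
Then $|K|=4m^2$ and $|\Gamma|=m$. Given $g\in\Gamma$, the *height* $\eta(e)$ of an edge of $\mathbb Z^2$ is the smaller $y$-coordinate of its ends minus $g$.

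**LEMMA 5.** *For each $g\in\Gamma$ there is a connected subgraph $Y_g$ of $\mathbb Z^2$, contained in $[-D/4,D/4]^2$ and containing $K$, in which at most seven edges have $|\eta(e)|<4$ and the other edges satisfy $\sum_e1/|\eta(e)|=O(m)$.*

PROOF. A *cluster* of level $i$ is a subset of $K$ obtained by fixing the digits above $i$ in both coordinates. For $i\ge1$ it has four children. By induction, it can be connected within its bounding box using length at most $6\cdot8^i$.

Call a cluster *split* if it has points on both sides of the line $y=g$. There are $2^{h-i}$ split clusters of level $i\ge1$, and fewer than $2m$ in total. An unsplit child of a split cluster of level $i$ has distance at least $8^i/2$ from the line.

Give each split cluster of level $i$ two hubs $(x,g\pm8^i)$, where $x$ is its smallest $x$-coordinate. Connect each unsplit child internally. By L-shaped paths, join each hub to the unsplit children and to the hubs of split children on its own side. This uses length $O(8^i)$ at distance at least $\max\{4,8^{i-1}\}$ from the line. So each split cluster adds $O(1)$ to the sum.

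Now the points on either side are connected. Finally, join the two hubs of one split cluster of level 1 by 16 vertical edges. □

**THEOREM 6.** *Every 1-rule $R$ has $\alpha_p(R,n,k)=\Omega(\min\{\sqrt k,L\})$.*

PROOF. Let $m$ be the largest power of two with $4m^2\le k$ and $22m\le L$. If there is none, the claim is trivial. Otherwise $8D^22^m\le2^L\le n$.

Consider the nets $z+rK$, where $r$ is an integer in $[D,D2^m]$ and each coordinate of $z$ ranges over $\lfloor n/2\rfloor$ consecutive integers starting at $\lceil n/4\rceil$. Give them demand $1/r^2$. The sum $S:=\sum_r1/r$ lies in $[m/2,m]$.

For each row $y$ we form one instance. It contains the nets for which
$$o:=z_2+rg-y\in\{0,\dots,r-1\}\quad\text{for some }g\in\Gamma.$$
Let $\varphi$ be 1 on the rows from $y$ upwards and 0 below. It divides such a net as the horizontal line at $g$ divides $K$. Form $n$ more instances in the same way with columns.

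*The decomposed instance.* We use the standard lattice argument for crossing numbers (cf. Chazelle and Welzl [5]). The $2m$ horizontal and vertical lines given by $\Gamma$ divide $K$ into $(m+1)^2$ nonempty parts. A cyclic order of the pins changes part at least $(m+1)^2$ times. By (1), the values of $\operatorname{var}_T$ for these lines sum to at least $m^2/2$, for every $T$.

Each pair of a net and one of its lines occurs in $r$ instances. So the $2n$ values of $\Phi$ sum to at least $\lfloor n/2\rfloor^2Sm^2/2$, and some instance has $\Phi=\Omega(nm^3)$. Since $\|\nabla\varphi\|\le n$, Lemma 1 gives $\mathrm{OPT}^R_p=\Omega(n^{1/p}m^3)$.

*The original instance.* By symmetry, assume that this instance belongs to a row $y$. Route each net along $z+rY_g$, which lies in $G$.

Fix $g$, an edge $e$ of $Y_g$ with height $\eta$, and a grid edge $e'$ whose lower end is in row $y+y'$. For a given $r$, the image of $e$ contains $e'$ for at most $r$ choices of $(z_1,o)$, and only if
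$$r\eta\le y'<r(\eta+2).$$
So $e$ contributes at most $\sum1/r$ to the load of $e'$, where the sum is over these $r$.

If $|\eta|\ge4$, these values of $r$ differ by a factor of at most $1+4/|\eta|$. The contribution is then at most $1/D+4/|\eta|\le5/|\eta|$. Otherwise it is at most $S\le m$. Lemma 5 now bounds the load by $O(m)$ for each $g$, and by $O(m^2)$ in total.

At most $4nD^22^m\le n2^L$ edges carry load, so $\mathrm{OPT}_p=O(n^{1/p}m^2)$. The ratio is $\Omega(m)$. □

### 3.4 Lists of topologies

A list of $2^k$ topologies can anticipate every division of the pins into two sides. We therefore replace the two buses by $q$ parallel ones, which swerve so that a random bus passes through each pin.

The swerves must not lengthen the cuts between the buses. We achieve this by running the cuts diagonally, where all monotone staircases are equally long. Slopes introduced at different scales are orthogonal, so only their squares accumulate. This principle is familiar from the work of Jones [9] on rectifiable curves.

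**THEOREM 7.** *Let $1\le s\le k^k$. There is $n_0=2^{O(k^4\log k)}$ such that every $s$-rule $R$ has $\alpha_\infty(R,n,k)=\Omega(k/s^{1/k})$ for $n\ge n_0$.*

PROOF. Let $q:=\lceil8(2s)^{1/(k-1)}\rceil$, so that $q\le33s^{1/k}\le33k$. Let $c$ be uniform in $\{0,\dots,q-1\}^k$. At most $2^{k-1}\binom{2k-1}{k-1}\le8^{k-1}$ vectors in $\mathbb Z^{k-1}$ have 1-norm at most $k$. By (1), a fixed topology thus has $\operatorname{var}_T(c)\le k/2$ with probability at most $(8/q)^{k-1}\le1/(2s)$. Hence every list satisfies
$$\mathbb E_c\min_T\operatorname{var}_T(c)\ge k/4.\tag{3}$$

*Coordinates.* Use $u=x+y$ and $v=y-x$. Vertices have $u\equiv v\pmod 2$, and edges join $(u,v)$ to $(u+1,v\pm1)$. The edges between $u$ and $u+1$ form a path along which $v$ increases. We call it a *lane*. There are fewer than $2n$ lanes.

The *trace* of a 1-Lipschitz function $g$ takes, for each $u$, the vertex $(u,v)$ with the largest $v\le g(u)$. Consecutive values of $v$ differ by an odd number smaller than 3, so the trace is a path.

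*Parameters.* Set
$$b:=64q(k+1),\quad J:=b^2/8,\quad h_j:=8\,(8q(k+1))^{J-j},\quad r_j:=bqh_j$$
for $1\le j\le J$, and $n_0:=(k+1)r_1$. Let $I$ be an interval of $u$-values that starts at $\lfloor n/2\rfloor$ and whose length $U\in[n/2,n]$ is a multiple of $n_0$. At level $j$, divide $I$ into *blocks* of length $(k+1)r_j$. For $j\ge2$ this length divides $r_{j-1}$.

*Curves.* We define a function $g_w$ for each word $w$ of length at most $J$ over $\{1,\dots,q-1\}$, starting with $g_\emptyset=0$. Let $w$ have length $j-1$. Inductively, $g_w$ is affine on each block of level $j$. Call the block *active* for $w$ if the slope there is at most $1/2$ in absolute value.

For each active block draw an independent vector $c$. On this block, let $C_w$ interpolate linearly between the values $0,c_1,\dots,c_k,0$ at points $u_0,\dots,u_{k+1}$ spaced $r_j$ apart. Elsewhere let $C_w=0$. Put
$$g_{w,t}:=g_w+h_j(t-C_w),\qquad g_{wa}:=g_{w,\,a-1/2}\quad(1\le a\le q-1).$$

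The slope of $h_jC_w$ is at most $1/b$ in absolute value, so all these functions are 1-Lipschitz. This slope has mean zero on each block, where $g_w'$ is constant. Thus each level adds at most $1/b^2$ to the mean square slope over $I$, which stays at most $1/8$. Consequently, at least half of the blocks are active for every word.

Let $\varphi(u,v)$ be the fraction of words $w$ of length $J$ with $g_w(u)<v$. By the Lipschitz property, $\varphi$ is monotone along each lane. So $\|\nabla\varphi\|\le2n$.

*Nets.* Take a block of level $j$ that is active for $w$. For integers $0\le t<q$ and $1\le z\le h_j/8$, let *bar* $(t,z)$ be the trace of $g_{w,t}+2z$ over the block. Its vertices satisfy
$$g_{w,t}(u)<v\le g_{w,t}(u)+h_j/4.\tag{4}$$
Net $z$ has demand 1, and its $i$-th pin is the vertex at $u_i$ of the trace of $g_w+2z$. These pins do not depend on $c$. Since $g_{w,c_i}(u_i)=g_w(u_i)$, pin $i$ lies on bar $(c_i,z)$. All bars lie in $G$, because they have $|v|\le2qh_1\le n/96$.

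The curves and bars of words beginning with $wa$ stay within $\sum_{i>j}qh_i<h_j/16$ of $g_{wa}$. Together with (4), this has three consequences:

- All bars are edge-disjoint.
- At each $u$, the bars of different words of equal length occupy disjoint ranges of $v$.
- On bar $(t,z)$, the value of $\varphi$ is $t/(q-1)^j$ plus a constant depending only on $w$.

*Comparison.* Route net $z$ along its $q$ bars, and link them by a segment of a uniformly random lane of its block. At each level, the links put load at most
$$\frac{h_j/8}{(k+1)r_j}=\frac1J$$
on an edge. Hence $\mathrm{OPT}_\infty\le2$.

At level $j$ there are $(q-1)^{j-1}$ words, each with at least $U/(2J)$ nets. Given the earlier levels, (3) shows that each net contributes at least $k/(4(q-1)^j)$ to $\Phi$ in expectation. So $\mathbb E\,\Phi\ge Uk/(8q)$. By Lemma 1, some outcome has $\mathrm{OPT}_\infty^R\ge k/(32q)$. □

## 4. UPPER BOUNDS

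### 4.1 Rules that ignore geometry

The following bounds come from the usual tree doubling argument.

**THEOREM 8.** *For all $n$ and $p$:*

*(a) Every 1-rule without Steiner nodes has price at most $k-1$.*

*(b) The star centered at a uniformly random pin has price at most $2\lfloor k^2/4\rfloor/k$.*

*(c) For $s\le k^k$, some deterministic $s$-rule has price $O(k/s^{1/k})$.*

PROOF. We route the connections inside each tree $Y$ of an optimum fractional routing. This gives (a).

For (b), an edge of $Y$ that separates $j$ pins from the others gets expected load $2j(|P|-j)/|P|\le2\lfloor k^2/4\rfloor/k$.

For (c), let $t:=\lfloor s^{1/k}\rfloor$. For every labelling $P\to\{1,\dots,t\}$, list one path that visits the pins in order of their labels. Given $Y$, order the pins along a tour of $Y$, and use the labelling that cuts this order into consecutive groups of at most $\lceil k/t\rceil$ pins. Route each connection along the tour. A step of the tour is covered by at most $\lceil k/t\rceil-1$ connections within a group and two between groups. So each edge of $Y$ gets load at most $2(\lceil k/t\rceil+1)$. □

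### 4.2 Minimum spanning trees

Let $M$ be a rectilinear minimum spanning tree of $P$. Let $B(x,\rho)$ be the subgrid of vertices within $\ell_\infty$-distance $\rho$ of $x$. We first need a variant of the familiar degree bound.

**LEMMA 9.** *Only $O(1)$ edges of $M$ have length greater than $\rho$ and an end in $B(x,\rho)$.*

PROOF. For $t\ge\rho$, consider those with length in $[t,2t]$. Build $M$ by Prim's algorithm. The pins added through these edges have pairwise distance at least $t$ and lie within distance $4t$ of $x$. So there are $O(1)$ of them.

Now let $uv,u'v'\in M$ with $u,u'\in B(x,\rho)$, $|uv|\ge8\rho$ and $|u'v'|\ge2|uv|$. Suppose that the $\ell_1$-unit vectors from $x$ towards $v$ and $v'$ have distance at most $1/2$. Since $6\rho\le|xv|\le|xv'|$, we get
$$|vv'|\le|xv'|-|xv|/2<|u'v'|,\qquad|u'v|\le4\rho+|uv|<|u'v'|.$$
This contradicts $u'v'\in M$. So in each of $O(1)$ classes of directions, the lengths of at least $8\rho$ lie within a factor 2 of each other. The first paragraph completes the proof. □

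A *stub* is a triple $(e,u,\rho)$, where $e\in M$, $u$ is an end of $e$, and $\rho\in\{1,2,4,\dots\}$ is at most the length $|e|$. The next lemma says that $M$ is short in every region, compared with any other tree for $P$.

**LEMMA 10.** *Let $Y$ be a tree in $G$ containing $P$, and let $F\subseteq E(G)$. The sum of $\rho$ over all stubs with $E(B(u,2\rho))\subseteq F$ is $O(|E(Y)\cap F|)$.*

PROOF. At the cost of a factor 2, keep only the largest such stub for each pair $(e,u)$. Repeatedly select a remaining stub with largest radius, say with end $x_i$ and radius $\rho_i$. Then remove all stubs whose end lies in $B(x_i,\rho_i)$.

For $i\ne j$ we have $|x_ix_j|>\max\{\rho_i,\rho_j\}$. The tree $Y$ contains a path with at least $\rho_i$ edges that starts at $x_i$. Its first $\lceil\rho_i/2\rceil$ edges lie in $F$, and these edge sets are disjoint for different $i$. Hence
$$\sum_i\rho_i\le2|E(Y)\cap F|.$$
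By Lemma 9, the stubs removed in step $i$ that have $|e|>\rho_i$ contribute $O(\rho_i)$.

For every other stub removed in step $i$, both ends of $e$ lie in $B(x_i,2\rho_i)$. Let $M'$ be the set of all these edges $e$, over all steps. Let $Z$ consist of $E(Y)\cap F$ and the boundaries of the rectangles $B(x_i,2\rho_i)$. Then $|Z|\le33|E(Y)\cap F|$.

Any two pins in one rectangle are connected in $Z$: follow $Y$, and use the boundary if $Y$ leaves the rectangle. So each edge of $M'$ has both ends in one component of $Z$. The edges of $M$ between pins of a component extend to a minimum spanning tree of these pins, which is at most twice as long as the component. Thus $M'$ has length at most $2|Z|$, and its kept stubs contribute at most $4|Z|$. □

We route a connection $uv$ through random points at growing distances, in the manner of Maggs et al. [10] and Busch, Magdon-Ismail and Xi [4]. For each stub $(uv,u,\rho)$ choose a uniform vertex of $B(u,\rho)$, and do the same for $v$. Start at $u$, visit its points by increasing $\rho$, visit the points of $v$ by decreasing $\rho$, and end at $v$. Each step is an L-shaped path. Let $\ell^M$ be the expected load of all nets.

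**THEOREM 11.** *For all $p$ simultaneously, $\|\ell^M\|_p=O(L)\cdot\mathrm{OPT}_p$. In particular, the minimum spanning tree rule has price $O(\min\{k,L\})$.*

For two-pin nets in general graphs, the known bound for oblivious routing in these norms is $O(\log n)$ (Englert and Räcke [6]).

PROOF. An L-shaped path uses only the row of one end and the column of the other. So the expected load $\ell_P$ of one unit of net $P$ satisfies
$$\ell_P\le\sum_{\text{stubs}}\frac{O(1)}{\rho}\,\mathbf 1_{E(B(u,3\rho))}.$$

For $g:E(G)\to\mathbb R_+$, let $g^*(e)$ be the maximum of $g(E(B(x,\rho)))/\rho^2$ over all $x$ and $\rho\ge1$ such that $B(x,\rho)$ contains $e$. For every tree $Y$ containing $P$,
$$\langle\ell_P,g\rangle\le O(1)\sum_{\text{stubs}}\rho\min_{e'\in E(B(u,2\rho))}g^*(e')\le O(1)\sum_{e'\in E(Y)}g^*(e').$$
The last step applies Lemma 10 to $F=\{g^*>t\}$ and integrates over $t$. Thus $\langle\ell^M,g\rangle\le O(1)\langle f,g^*\rangle$ for the load $f$ of every fractional routing.

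Let $p<\infty$ and $1/p+1/p'=1$. The Hardy–Littlewood maximal theorem in the plane [15, Chapter I] gives $\|g^*\|_{p'}\le Cp\|g\|_{p'}$ with an absolute constant $C$. By Hölder's inequality and duality, $\|\ell^M\|_p=O(p)\|f\|_p$.

For $p>\log n$, including $p=\infty$, use
$$\|\ell^M\|_p\le\|\ell^M\|_{\log n},\qquad\|f\|_{\log n}\le(2n^2)^{1/\log n}\|f\|_p\le8\|f\|_p.$$
The bound in terms of $k$ is Theorem 8(a). □

## 5. YIELD OPTIMIZATION

For the defect size density $c/r^3$, Müller [11] computes the critical areas of a unit length of wire with width $w$ and spacing $d$. They are
$$2c\Big(\frac1w-\frac1{d+2w}\Big)=\Theta(c/w)\quad\text{and}\quad2c\Big(\frac1d-\frac1{w+2d}\Big)=\Theta(c/d)$$
for opens and shorts, respectively. We use these expressions without the linearization made in [11].

Suppose that $\ell$ wires are spread evenly over a channel of width $u$ that is at most half full. Then $u/(2\ell)\le d\le u/\ell$. In this range, total critical area is within a constant factor of
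$$\mathcal C(\ell):=\kappa_1\|\ell\|_1+\kappa_2\|\ell\|_2^2,$$
where $\kappa_1,\kappa_2\ge0$ absorb the defect weights and dimensions. We take $\mathcal C$ as the objective and impose no capacity constraints. Theorem 11 with $p=1$ and $p=2$ gives:

**COROLLARY 12.** *The routing $\ell^M$ minimizes $\mathcal C$ up to an absolute constant factor, simultaneously for all $\kappa_1,\kappa_2\ge0$.* □

Keeping the Steiner points of a shortest tree destroys this guarantee.

**THEOREM 13.** *Let $R$ choose a shortest rectilinear Steiner tree and tie its Steiner nodes. Already for three-pin nets, $R$ can lose a factor $\Omega(n)$ in congestion and $\Omega(\log n)$ in the short-defect term $\|\ell\|_2^2$. This holds even if overlaps within a net are free.*

PROOF. Put the origin at a central vertex and let $N:=\lfloor(n-1)/2\rfloor$. For $t=1,\dots,N$, take the net $\{(t,0),(0,t),(-t,-t)\}$ with demand 1. Routing it along the boundary of $B(0,t)$ gives congestion 1 and $\|\ell\|_2^2=O(N^2)$.

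Every shortest tree for three pins branches at their coordinatewise median, which here is the origin. So under $R$, at least $N-\rho$ nets use the $8\rho+4$ edges leaving $B(0,\rho)$, for each $0\le\rho<N$. Hence $\|\ell\|_\infty\ge N/4$ and
$$\|\ell\|_2^2\ge\sum_{\rho=0}^{N-1}\frac{(N-\rho)^2}{8\rho+4}=\Omega(N^2\log N).\qquad\Box$$

## 6. RESULTS

Table 1 combines the lower and upper bounds. Recall that $L=\log n$ for congestion.

| Rules | Range | Best price | Theorems |
|---|---|---|---|
| One topology | $k=O(L/\log(2L))$ | $\Theta(k)$ | 3, 8 |
| One topology | $k=\Omega(L^2)$ | $\Theta(L)$ | 6, 11 |
| One topology, no Steiner nodes | $p=\infty$, $n\to\infty$ | exactly $2\lfloor k^2/4\rfloor/k$ | 3, 8 |
| $s\le k^k$ topologies | $p=\infty$, $n\ge n_0$ | $\Theta(k/s^{1/k})$ | 7, 8 |

Table 1: The price of net decomposition on uniform grids

Between the ranges of the first two rows, our bounds differ by a factor of at most $O(\log(2L))$. In both ranges, minimum spanning trees are optimal among all 1-rules up to a constant factor.

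## 7. CONCLUSION

If connections are charged separately, no choice of topology from pin positions alone preserves a constant approximation ratio for congestion, even on a uniform grid. Movable Steiner points do not change this, and lists achieve a constant ratio only with $(\Omega(k))^k$ topologies per net. The guarantee of [11] therefore needs a tree oracle that uses the prices or exploits shared wire. For the quadratic model of critical area, minimum spanning trees suffice.

We have not determined the exact order of the price for $k$ between $L/\log(2L)$ and $L^2$. Our constructions in section 3 also need grids of size at least exponential in the loss, which Theorem 11 shows to be unavoidable. How large the loss is on industrial designs remains a question for experiments.

## 8. REFERENCES

[1] C. Albrecht, A. B. Kahng, I. I. Măndoiu and A. Zelikovsky, "Multicommodity flow algorithms for buffered global routing", arXiv:cs/0508045, 2005.

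[2] Y. Bartal and S. Leonardi, "On-line routing in all-optical networks", in Theoretical Computer Science, vol. 221, 1999.

[3] D. Blankenburg, "Resource sharing revisited: local weak duality and optimal convergence", in Proceedings of the European Symposium on Algorithms, 2022.

[4] C. Busch, M. Magdon-Ismail and J. Xi, "Optimal oblivious path selection on the mesh", in IEEE Transactions on Computers, vol. 57, 2008.

[5] B. Chazelle and E. Welzl, "Quasi-optimal range searching in spaces of finite VC-dimension", in Discrete and Computational Geometry, vol. 4, 1989.

[6] M. Englert and H. Räcke, "Oblivious routing for the $L_p$-norm", in Proceedings of the IEEE Symposium on Foundations of Computer Science, 2009.

[7] J. Hu and S. S. Sapatnekar, "A survey on multi-net global routing for integrated circuits", in Integration, the VLSI Journal, vol. 31, 2001.

[8] L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram, "Universal approximations for TSP, Steiner tree, and set cover", in Proceedings of the ACM Symposium on Theory of Computing, 2005.

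[9] P. W. Jones, "Rectifiable sets and the traveling salesman problem", in Inventiones Mathematicae, vol. 102, 1990.

[10] B. M. Maggs, F. Meyer auf der Heide, B. Vöcking and M. Westermann, "Exploiting locality for data management in systems of limited bandwidth", in Proceedings of the IEEE Symposium on Foundations of Computer Science, 1997.

[11] D. Müller, "Optimizing yield in global routing", in Proceedings of the International Conference on Computer-Aided Design, 2006.

[12] D. Müller, K. Radke and J. Vygen, "Faster min-max resource sharing in theory and practice", in Mathematical Programming Computation, vol. 3, 2011.

[13] M. Pan and C. Chu, "FastRoute: a step to integrate global routing into placement", in Proceedings of the International Conference on Computer-Aided Design, 2006.

[14] J. A. Roy and I. L. Markov, "High-performance routing at the nanometer scale", in IEEE Transactions on Computer-Aided Design of Integrated Circuits and Systems, vol. 27, 2008.

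[15] E. M. Stein, "Singular Integrals and Differentiability Properties of Functions", Princeton University Press, 1970.

[16] G. Zuzic, B. Haeupler and A. Roeyskoe, "Sparse semi-oblivious routing: few random paths suffice", in Proceedings of the ACM Symposium on Principles of Distributed Computing, 2023.
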